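# Chance-constrained routing and dimensioning on rings: a minimum cut approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint routing and dimensioning of independent ON-OFF connections on a bidirected ring, where each arc may be blocked with probability at most $\alpha<1/2$. Let $n_0$ be the largest number such that any $n_0$ connections are all active with probability greater than $\alpha$. We show that, for arbitrary traffic rates, one minimum cut computation gives a feasible design whose cost exceeds the optimum by at most two wavelengths per arc on average. If $n_0\ge1$, the cost is within a factor $1+2/n_0$ of the optimum. The order of this guarantee is best possible unless P = NP: for each fixed $n_0\geq 1$, every factor below $1+1/(2n_0)$ is NP-hard to achieve. Exact optimization is NP-hard even when all rates are equal. Both hardness results use very small rates. We also bound the loss of shortest-path routing, and we describe near-optimal routings for all-to-all traffic with equal rates.

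## 1 Introduction

In an optical network each connection is active only part of the time, so an arc needs fewer wavelengths than the number of connections routed through it. The planner chooses routes and capacities that minimize the total number of wavelengths, keeping the blocking probability of each arc at most $\alpha$. Vallejos et al. [19] solved this joint routing and dimensioning problem by integer programming for equal traffic rates. Barrera, Homem-de-Mello, Moreno, Pagnoncelli and Canessa [4] used it as the test case for importance sampling in chance-constrained programs with very small $\alpha$.

The experiments in [4] are carried out on rings, and two of their outcomes call for an explanation. First, on nine nodes with $\alpha=10^{-6}$, the optimal routing is far from shortest paths: it puts 28 connections on each clockwise arc and one on each counterclockwise arc. Second, with unequal rates the optimum is not determined even for seven nodes, and the most accurate formulation runs out of memory for nine.

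In this paper we ask how hard the ring problem is, and how its difficulty depends on the rarity of blocking. The answer involves a variant of a parameter from [4]: the largest number $n_0$ such that any $n_0$ connections are all active with probability greater than $\alpha$. When the smallest rate is $\rho$ and there are enough connections, $n_0\ge\log\alpha/\log\rho-1$. We prove that, for $\alpha<1/2$ and each fixed $n_0\ge1$, the best approximation ratio achievable in polynomial time lies between

$$1+\frac1{2n_0}\qquad\text{and}\qquad 1+\frac2{n_0},$$

unless P = NP. In this sense rarer blocking makes the ring problem easier, which is not the case in general networks. The algorithm is a single minimum cut. It uses no samples, allows arbitrary rates and satisfies the chance constraints exactly.

The algorithm rests on two observations. The capacity needed by a set of connections is within two units of a submodular function of that set. On a bidirected ring, moreover, submodular arc costs add up to a submodular function of the routing. The remaining difficulty lies in those last units of capacity, and we show that they make the exact problem NP-hard even for equal rates. Submodularity also explains the nine-node routing of [4] and gives a proof of its optimality that can be checked by hand.

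We know of no earlier approximation guarantee for this problem that tends to one as $\alpha$ decreases. Recent work on chance-constrained wavelength dimensioning, in a model with routing recourse, still relies on sampling [22]. Algorithms for concave-cost network design in general undirected graphs lose a factor that grows with the network [3], and the bidirected ring algorithm of [20] minimizes the largest deterministic load. The closest use of submodularity known to us is the Steiner forest algorithm for series-parallel graphs in [5].

Several of our ingredients are classical. Our capacity bound is the Bernstein approximation [16], or effective bandwidth bound [15], calibrated by the binomial inequalities of Alfers and Dinges [1] and Zubkov and Serov [21]. We need those inequalities for unequal rates. We prove that version as a tool and claim no priority for it. The submodularity of the bound follows Topkis [18], and its Gaussian counterpart is well known [2]. The cut network uses constructions from [13, 17].

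Section 2 states the problem and bounds the capacity function. Section 3 gives the algorithm and Section 4 the hardness results. Section 5 treats shortest paths and all-to-all traffic, and Section 6 concludes.

## 2 The ring problem and its capacity function

### 2.1 Problem description

A ring has $n\ge3$ nodes and $n$ links. Each link consists of a clockwise and a counterclockwise arc, and $A$ denotes the set of $2n$ arcs. Each connection $c\in\mathcal C=\{1,\dots,C\}$ joins a source to a different destination. Its state is a Bernoulli variable $\xi_c$ with rate $\rho_c\in(0,1)$, and these variables are independent. Several connections may have the same end nodes. Throughout, $0<\alpha<1/2$, and in statements about running time the data are rational.

Each connection has two routes, so a *routing* is the set $Y\subseteq\mathcal C$ of connections sent clockwise. Let $\mathcal C_a$ be the set of connections that have a route through arc $a$. Then $a$ carries

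$$S_a(Y)=\begin{cases}\mathcal C_a\cap Y&\text{if $a$ is clockwise,}\\ \mathcal C_a\setminus Y&\text{if $a$ is counterclockwise.}\end{cases}\tag{1}$$

We call $|S_a(Y)|$ the *load* of $a$. The capacity needed by a set $S$ of connections is

$$Q(S):=\min\Big\{w\in\{0,1,2,\dots\}:\ \mathbb P\Big\{\sum_{c\in S}\xi_c>w\Big\}\le\alpha\Big\},$$

which can be computed exactly in polynomial time by convolution. Problem (CC-JRD) of [4] on a ring is

$$\mathrm{OPT}:=\min_{Y\subseteq\mathcal C}\mathrm{cost}(Y),\qquad \mathrm{cost}(Y):=\sum_{a\in A}Q(S_a(Y)).\tag{2}$$

Let $n_0$ be the largest $k\in\{0,\dots,C\}$ such that the product of the $k$ smallest rates exceeds $\alpha$. Then

$$Q(S)=|S|\ \text{ if }|S|\le n_0,\qquad Q(S)\ge n_0\ \text{ otherwise}.\tag{3}$$

When all rates are equal we write $Q(\ell)$ for the capacity needed by $\ell$ connections.

### 2.2 Tail bounds

Let $\Phi$ be the standard normal distribution function. For a sum $Z$ of independent Bernoulli variables, put $\Lambda(\lambda):=\log\mathbb E[e^{\lambda Z}]$ and $I(k):=\sup_{\lambda\ge0}\{\lambda k-\Lambda(\lambda)\}$. We use three known facts about such sums. The distribution of $Z$ is unimodal. If $\mathbb E[Z]$ is an integer, then it is a mode [7], and it is also a median [14].

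**Proposition 1.** *Let $Z=\sum_{c\in S}\xi_c$, and let $k$ be an integer with $\mathbb E[Z]<k<|S|$. Then*

$$\mathbb P\{Z>k\}\ \le\ \Phi\big(-\sqrt{2I(k)}\big)\ \le\ \mathbb P\{Z\ge k\}.\tag{4}$$

For binomial $Z$, (4) is the theorem of [21]. We reduce the first inequality to that case by the method of Hoeffding [12]. For the second we adapt the differentiation argument of [21]. This requires a lemma, which we prove after the proposition.

Take numbers $q_c\in(0,1)$, $c\in S$, whose sum is the integer $k$. Let $\mathbb P_t$ be the product distribution with rates

$$q_c(t):=\frac{q_ce^t}{M_c(t)},\qquad M_c(t):=1-q_c+q_ce^t.$$

The probability $\pi_c:=\mathbb P_t\{\xi_c=1\mid Z=k\}$ does not depend on $t$. Define

$$J(t):=\sum_c\log M_c(t)-kt,\qquad \kappa(t):=\sum_c\pi_c(1-q_c(t)).$$

Note that $J(0)=J'(0)=0$ and $J''=\sum_cv_c$, where $v_c(t):=q_c(t)(1-q_c(t))=q_c'(t)$.

**Lemma 2.** *The function $\psi:=\kappa\sqrt J/|J'|$ is nonincreasing on $(-\infty,0)$.*

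*Proof of Proposition 1.* Let $\theta>0$ solve $\Lambda'(\theta)=k$, so that $I(k)=\theta k-\Lambda(\theta)>0$.

For the first inequality, put $x_c:=1+\rho_c(e^\theta-1)$. Maximize $\mathbb P\{Z>k\}$ over the rate vectors in $[0,1]^S$ that have the given value of $\prod_cx_c$. Among the maximizers, choose one for which $\sum_cx_c$ is largest.

Suppose that two of its rates $\rho_c\ne\rho_d$ lie in $(0,1)$. With $x_cx_d$ fixed, the objective is an affine function of $x_c+x_d$, and this sum can be moved in both directions. The function must therefore be constant, and increasing the sum contradicts our choice.

Thus the maximizer gives a sum $\tilde Z=j+\mathrm{Bin}(m,p)$ with $0<p<1$ and $m\geq0$. It has the same value of $\Lambda(\theta)$, so its rate function satisfies $\tilde I(k)\ge I(k)>0$. In particular $k-j>mp$. If $k-j\ge m$, then $\mathbb P\{\tilde Z>k\}=0$. Otherwise the binomial case of (4) applies. In both cases $\mathbb P\{\tilde Z>k\}\le\Phi(-\sqrt{2I(k)})$.

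For the second inequality, take $q_c:=\rho_ce^\theta/(1-\rho_c+\rho_ce^\theta)$. The original distribution is then $\mathbb P_{-\theta}$, and $J(-\theta)=I(k)$. We have

$$\frac{d}{dt}\mathbb P_t\{Z\ge k\}=\sum_cv_c(t)\,\mathbb P_t\{Z-\xi_c=k-1\}=\mathbb P_0\{Z=k\}\,e^{-J(t)}\kappa(t),$$

and, for $t<0$,

$$\frac d{dt}\Phi\big(-\sqrt{2J(t)}\big)=\frac{e^{-J(t)}|J'(t)|}{2\sqrt{\pi J(t)}}.$$

Both functions vanish as $t\to-\infty$. The ratio of their derivatives is a positive multiple of $\psi$, which is nonincreasing by Lemma 2. Hence $\mathbb P_t\{Z\ge k\}/\Phi(-\sqrt{2J(t)})$ is nonincreasing on $(-\infty,0]$. At $t=0$ it equals $2\,\mathbb P_0\{Z\ge k\}\ge1$, because $k$ is a median. So it is at least one at $t=-\theta$. □

*Proof of Lemma 2.* Let $\kappa_+(t):=\sum_c(1-\pi_c)q_c(t)$ and $r:=\kappa_+/\kappa$. Since $\sum_c\pi_c=k$, we have $J'=\kappa_+-\kappa$. For $t<0$ it follows that $\psi=\sqrt J/(1-r)$ and

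$$(\log\psi)'=-\frac{|J'|}{2J}+\frac V{|J'|},\qquad V:=\kappa r'=\sum_cv_c\,(1-\pi_c+r\pi_c).$$

Fix $t<0$. It suffices to show that $V(t)\le J''(s)$ for all $s\in[t,0]$, because then

$$J'(t)^2=2\int_t^0|J'(s)|J''(s)\,ds\ \ge\ 2V(t)J(t).$$

Write $y:=e^t$. We first claim that $r(t)\le y$. Direct calculation gives

$$y\kappa(t)-\kappa_+(t)=y\sum_c\frac{\pi_c-q_c}{M_c(t)}.\tag{5}$$

The sign of $\pi_c-q_c$ is that of $\Delta_c:=\mathbb P_0\{Z-\xi_c=k-1\}-\mathbb P_0\{Z-\xi_c=k\}$. For $d\ne c$, put $R_j:=\mathbb P_0\{Z-\xi_c-\xi_d=j\}$ and

$$g(q):=(1-q)(R_{k-1}-R_k)+q(R_{k-2}-R_{k-1}).$$

Then $\Delta_c=g(q_d)$ and $\Delta_d=g(q_c)$. If $\Delta_c>0$, unimodality of $R$ forces $g(0)\ge0$. Since $g$ is affine, $\Delta_d\ge0$ whenever $q_d\ge q_c$.

Thus $\pi_c-q_c$ is nonpositive for $q_c$ below some threshold and nonnegative from there on. These numbers sum to zero, and $1/M_c(t)$ increases with $q_c$. So (5) is nonnegative, which proves the claim.

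Next, $k$ is a mode under $\mathbb P_0$, so

$$\mathbb P_0\{Z-\xi_c=k\}\le\mathbb P_0\{Z=k\}+\mathbb P_0\{Z=k+1\}\le2\,\mathbb P_0\{Z=k\}.$$

This gives $1-\pi_c\le2(1-q_c)$. Consequently

$$M_c(t)^2-y(1-\pi_c+y\pi_c)=(1-y)\big[(1-q_c)^2+y(\pi_c-q_c^2)\big]\ge0,$$

since the bracket is affine in $y$ and nonnegative at $y=0$ and $y=1$.

As $v_c(t)=v_c(0)y/M_c(t)^2$, the term of $V(t)$ indexed by $c$ is at most $v_c(0)$. It is also at most $v_c(t)$. The function $v_c$ is unimodal, so that term is at most $v_c(s)$ for every $s\in[t,0]$. Summing over $c$ completes the proof. □

### 2.3 A submodular bound on the capacity

A set function $g$ is *submodular* if $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$ for all $S,T$. Define $\gamma>0$ by $\Phi(-\sqrt{2\gamma})=\alpha$. Set $p_c(u):=1$ for $0\le u\le1$, and

$$p_c(u):=\frac1\lambda\log\big(1-\rho_c+\rho_ce^\lambda\big)\quad\text{with }\lambda=\frac\gamma{u-1},\qquad\text{for }u>1.$$

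Each $p_c$ is continuous and nonincreasing, with values in $(0,1]$. Let

$$f(S):=\min_{u\ge0}\Big\{u+\sum_{c\in S}p_c(u)\Big\}.\tag{6}$$

In words, an arc installs a shared reserve $u$, and each connection adds an amount that decreases with the reserve. The minimum is attained at some $u\le |S|$.

**Proposition 3.** *The function $f$ is nondecreasing and submodular. It satisfies $Q(S)\le f(S)\le Q(S)+2$ for all $S$, and $f(S)=Q(S)$ when $|S|\le n_0$.*

*Proof.* Monotonicity is clear. Let $u$ and $u'$ attain the minimum for $S$ and $T$, where we may assume $u\ge u'$. Use $u$ for $S\cup T$ and $u'$ for $S\cap T$. Compared with $f(S)+f(T)$, only the terms with $c\in T\setminus S$ change, and they do not increase. This proves submodularity.

The bounds are trivial for $S=\emptyset$. Otherwise let $Z=\sum_{c\in S}\xi_c$. Then

$$f(S)=\min\{|S|,B+1\},\qquad B:=\inf_{\lambda>0}\frac{\gamma+\Lambda(\lambda)}\lambda\in\big(\mathbb E[Z],|S|\big].$$

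We show that $\lceil B\rceil-1\le Q(S)\le\lceil B\rceil$. Together with $Q(S)\le|S|$ and (3), this gives the remaining assertions.

Let $k=\lceil B\rceil$. If $k=|S|$, then $Q(S)\le k$. Otherwise the infimum is attained, so $I(k)\ge\gamma$, and (4) gives $\mathbb P\{Z>k\}\le\alpha$.

Now let $k=\lceil B\rceil-1<B$. We must show that $\mathbb P\{Z\ge k\}>\alpha$. If $k\le\mathbb E[Z]$, lowering the rates until the mean is $k$ shows that this probability is at least $1/2$. If $k>\mathbb E[Z]$, the supremum defining $I(k)$ is attained at some $\theta>0$. Then $I(k)\le\gamma-\theta(B-k)<\gamma$, and (4) applies. □

Fix an optimal routing $Y^*$ of (2), and let $m^*$ be the number of its arcs with load greater than $n_0$. Proposition 3 and (3) give

$$\sum_{a\in A}f(S_a(Y^*))\le\mathrm{OPT}+2m^*,\qquad m^*\le2n,\qquad n_0m^*\le\mathrm{OPT}.\tag{7}$$

## 3 Routing by a minimum cut

The next observation is where the ring topology enters.

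**Proposition 4.** *If $g_a$ is submodular for each $a\in A$, then so is $Y\mapsto\sum_ag_a(S_a(Y))$.*

*Proof.* By (1), the map $Y\mapsto S_a(Y)$ preserves unions and intersections if $a$ is clockwise, and exchanges them if $a$ is counterclockwise. In both cases $Y\mapsto g_a(S_a(Y))$ is submodular. □

Hence any routing problem on a bidirected ring with submodular arc costs, given by value oracles, is solvable exactly in polynomial time [11]. This includes costs that are concave functions of the traffic volume. For the function (6), a minimum cut is enough.

**Theorem 5.** *For any rates and any $\alpha<1/2$, one can build in polynomial time a network with $O(n^2C)$ nodes and $O(n^2C^2)$ edges whose minimum cut gives a routing $Y$ with*

$$\mathrm{cost}(Y)\le\mathrm{OPT}+2m^*\le\mathrm{OPT}+4n.$$

*If $n_0\ge1$, then $\mathrm{cost}(Y)\le(1+2/n_0)\,\mathrm{OPT}$.*

*Proof.* Let $\delta:=1/(6n)$ and $K:=C/\delta$. For $j=0,\dots,K$, compute rational numbers $p_{cj}$ with

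$$p_c(j\delta)\le p_{cj}\le p_c(j\delta)+\delta/C.$$

This takes polynomial time, since it only requires $\gamma$ and elementary functions to polynomially many digits. Taking running minima makes $p_{cj}$ nonincreasing in $j$ and preserves both bounds. Define

$$\tilde f(S):=\min_{0\le j\le K}\Big\{j\delta+\sum_{c\in S}p_{cj}\Big\}.$$

Rounding the minimizer of (6) up to the grid shows that $f\le\tilde f\le f+2\delta$.

The network has a source, a sink, a node for each connection, and a node $(a,j)$ for each $a\in A$ and $1\le j\le K$. For each clockwise arc $a$ we add the following edges:

- $(a,j+1)\to(a,j)$ with infinite capacity, for $j<K$;
- $(a,j)\to\text{sink}$ with capacity $\delta$, for all $j$;
- $c\to(a,j)$ with capacity $p_{c,j-1}-p_{cj}$, for $c\in\mathcal C_a$ and all $j$;
- $c\to\text{sink}$ with capacity $p_{cK}$, for $c\in\mathcal C_a$.

For each counterclockwise arc we add the same edges reversed, with the source in place of the sink.

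Consider a finite cut, and let $Y$ be the set of connections on its source side. For a clockwise arc $a$, the nodes $(a,j)$ on the source side are those with $j\le j_a$, for some $j_a\in\{0,\dots,K\}$. The edges added for $a$ contribute

$$j_a\delta+\sum_{c\in S_a(Y)}\Big(p_{cK}+\sum_{j>j_a}(p_{c,j-1}-p_{cj})\Big)=j_a\delta+\sum_{c\in S_a(Y)}p_{c,j_a}.$$

The same formula holds for a counterclockwise arc, with $j_a$ counting its nodes on the sink side. Every choice of $Y$ and $(j_a)_{a\in A}$ arises from a finite cut. A minimum cut therefore minimizes $\sum_a\tilde f(S_a(Y))$. For the resulting routing, (7) gives

$$\mathrm{cost}(Y)\le\sum_a\tilde f(S_a(Y))\le\sum_a\tilde f(S_a(Y^*))\le\mathrm{OPT}+2m^*+\tfrac23.$$

Costs are integers, so the last term can be dropped. The other bounds follow from (7). □

The parameter $\lambda$ in (6) is a common exponential tilt of the rates, as in Theorem 9 of [4]. A central difficulty there is that the best tilt depends on the routing. The cut chooses the routing and the tilts of all arcs at the same time.

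## 4 Limits of approximation

Both reductions in this section use a capacity function with one long flat step.

**Lemma 6.** *Let $1\le w<M\le C$ be integers. Give every connection the rate $\rho:=C^{-(w+2)}$, and let $\alpha=\alpha_0:=\mathbb P\{\mathrm{Bin}(M,\rho)>w\}$. Then $\rho^{w+1}\le\alpha_0<\rho^w$, so $n_0=w$, and*

$$Q(\ell)=\min\{\ell,w\}+\mathbb 1_{\{\ell>M\}}\qquad\text{for }0\le\ell\le C.\tag{8}$$

*Proof.* The union bound gives $\rho^{w+1}\le\alpha_0\le(C\rho)^{w+1}<\rho^w$. It also gives $\mathbb P\{\mathrm{Bin}(C,\rho)>w+1\}\le(C\rho)^{w+2}=\rho^{w+1}\le\alpha_0$. Finally, $\mathbb P\{\mathrm{Bin}(\ell,\rho)>w\}$ exceeds $\alpha_0$ exactly when $\ell>M$. □

A connection is *local* to an arc if that arc alone is one of its routes. A local connection is *diverted* if it takes its other route.

### 4.1 Unequal rates

**Theorem 7.** *Fix an integer $w\ge1$ and $\varepsilon\in(0,1)$. On ring instances with $n_0=w$, it is NP-hard to find a routing of cost at most $\big(1+\frac{1-\varepsilon}{2w}\big)\mathrm{OPT}$. It is also NP-hard to find one of cost at most $\mathrm{OPT}+(1-\varepsilon)n/2$.*

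*Proof.* Given positive integers $g_1,\dots,g_{2m}$ with sum $2G$, it is NP-complete to decide whether $m$ of them have sum $G$ [10]. We may assume $m\ge w$. Put $M:=w+m$ and $h:=\lfloor M(w+1)/\varepsilon\rfloor+1$.

Take a ring with $n=2h$ nodes and two opposite nodes $s,t$. Call an arc *forward* if it lies on one of the two routes from $s$ to $t$, and *backward* otherwise. Give each forward arc $w$ local connections of rate $\rho$. Add $2m$ connections from $s$ to $t$, with rates $\rho+\eta g_i$. Here $\rho$ and $\alpha_0$ are as in Lemma 6 with $C=2hw+2m$, and

$$\alpha:=\alpha_0+\eta\beta\big(G+\tfrac12\big),\qquad \beta:=\mathbb P\{\mathrm{Bin}(M-1,\rho)=w\}.$$

Choose a rational $\eta>0$ of polynomial length such that

$$4G^2\eta<\beta\qquad\text{and}\qquad\alpha<\min\big\{\rho^w,\ \mathbb P\{\mathrm{Bin}(M+1,\rho)>w\}\big\}.$$

Then $n_0=w$. As all rates are at least $\rho$, the right side of (8) is a lower bound on the capacity needed by any $\ell$ connections.

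Consider an arc carrying its $w$ local connections and $m$ of the connections from $s$ to $t$, and let $g$ be the sum of their integers. The probability that more than $w$ of these are active is multilinear in the rates. Its first partial derivatives at $(\rho,\dots,\rho)$ equal $\beta$, and its second partial derivatives lie in $[-1,1]$. So it differs from $\alpha_0+\eta\beta g$ by at most $2G^2\eta^2<\eta\beta/2$. Hence capacity $w$ suffices if and only if $g\le G$.

If the partition exists, send its two parts along opposite sides of the ring and divert nothing. This costs $2hw$.

Suppose that it does not exist, and consider any routing. If nothing is diverted, one side receives either more than $m$ connections from $s$, or exactly $m$ with $g>G$. The cost is then at least $2hw+h$.

Otherwise call *upper* a side with the most diverted local connections, and let $R>0$ be their number. They all use every forward arc of the lower side. Each such arc loses at most $R$ of its own local connections, so its load is at least $\max\{w,R\}$. There are two cases.

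- If $R>M$, each lower forward arc costs at least $w+1$. Each upper backward arc has load at least $R-w\ge w$. The total is at least $2hw+h$.
- If $R\le M$, at least $h-M$ upper links have none of their local connections diverted. Each costs at least $w$ forward and $1$ backward. The total is at least $hw+(h-M)(w+1)$.

In all cases the cost is at least $2hw+h-M(w+1)>2hw+(1-\varepsilon)h$. Either guarantee in the theorem would therefore decide the partition problem. □

### 4.2 Equal rates

The previous reduction encodes numbers in the rates. With equal rates the difficulty must come from the end nodes of the connections. We obtain it by laying out a planar graph along the ring.

We use the following theorem of Fluschnik, Hermelin, Nichterlein and Niedermeier [9]. Let a planar acyclic digraph be given, with vertices $s,t$ on its outer face, together with integers $k$ and $D\ge1$. It is NP-hard to decide whether one can delete at most $k$ edges so that no $s$–$t$ path with fewer than $D$ edges remains.

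**Theorem 8.** *For every fixed integer $w\ge1$, problem (2) is NP-hard on instances with equal rates and $n_0=w$.*

*Proof.* We may assume that $k$ and $D$ are at most the size of the digraph, and that every vertex lies on an $s$–$t$ path. The digraph then has a planar drawing in which all edges rise, and such a drawing can be found in polynomial time [8]. Draw a horizontal line through every vertex and subdivide the edges where they cross these lines. Give one piece of each original edge length $1$ and the other pieces length $0$. The question is now whether $k$ deletions can remove all $s$–$t$ paths of length less than $D$.

Number the vertices $0,\dots,N$ from bottom to top, and from left to right within each line. Then $s=0$ and $t=N$. Number the edges $1,\dots,m$ in the same way, strip by strip. By planarity, both the tails and the heads of the edges are nondecreasing in this order. Therefore

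$$I_v:=\{e=(i,j):\ i<v\le j\},\qquad v=1,\dots,N,$$

is a set of consecutive edges. It is nonempty, because every $s$–$t$ path meets it. For an edge $e=(i,j)$ of length $l_e$, put $b_e:=D(j-i)+l_e$. Also put

$$T:=D(N+1),\qquad M:=w+4DN-T,\qquad n:=(M+w+m)(w+1)+k+1.$$

Since $b_e\le DN+1$, we have $M-b_e\ge w$.

Identify the edges with the first $m$ links of a ring with $n$ links. We create three kinds of connections:

1. for each $v$, a group of $4D$ connections whose clockwise route is $I_v$;
2. for each $e\le m$, a set of $M-b_e$ connections local to the clockwise arc of link $e$;
3. for each of the $n$ links, $w$ connections local to its counterclockwise arc.

Choose $\rho$ and $\alpha$ as in Lemma 6. We claim that the deletions exist if and only if $\mathrm{OPT}\le W:=(n+m)w+k$.

Suppose that they exist. Let $d_v$ be the distance from $s$ to $v$ after the deletions, truncated at $D$. Then $d_0=0$ and $d_N=D$. Send $x_v:=D+d_v-d_{v-1}\in[0,2D]$ connections of group $v$ clockwise, send the rest counterclockwise, and divert no local connection.

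Since $\sum_vx_v=T$, each counterclockwise arc has load at most $M$. Only the first $m$ clockwise arcs are used. If $e=(i,j)$ is not deleted, then

$$\sum_{i<v\le j}x_v=D(j-i)+d_j-d_i\le b_e,$$

so its clockwise load is at most $M$. By (8), the cost is at most $W$.

Conversely, take a routing of cost at most $W$. Let $R$ be the number of diverted connections of the third kind. If $R>M+w$, every clockwise arc costs $w+1$. If $0<R\le M+w$, at least $n-M-w$ links cost at least $w$ counterclockwise and at least $1$ clockwise. In both cases the cost is at least $(n-M-w)(w+1)>W$. So $R=0$, and every counterclockwise arc costs at least $w$.

The last $n-m$ counterclockwise arcs have a common load. It cannot exceed $M$, because $nw+n-m>W$. Hence at most $M-w=4DN-T$ connections of the first two kinds go counterclockwise.

For each $e=(i,j)$, the number of connections of these two kinds whose clockwise route contains $e$ is $4D(j-i)+M-b_e\ge M$. The clockwise load of $e$ is therefore at least $w$. These lower bounds already account for a cost of $(n+m)w$. It follows that the set $E$ of edges with clockwise load above $M$ has at most $k$ elements.

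We now restore the diverted connections of the second kind, one at a time. Take one that is local to link $e$, and return it to its one-arc route. If some connection of the first kind crosses $e$ clockwise, send that connection counterclockwise; then no clockwise load has increased. If there is none, the clockwise load of $e$ is at most $M-b_e$. In both cases $E$ does not grow, and neither does the number of connections routed counterclockwise.

At the end, let $x_v$ count the clockwise connections of group $v$. Then $\sum_vx_v\ge T$, and $\sum_{i<v\le j}x_v\le b_e$ for every $e=(i,j)\notin E$. Summing along an $s$–$t$ path that avoids $E$ gives

$$D(N+1)\le DN+\text{(length of the path)}.$$

Thus deleting $E$ leaves no $s$–$t$ path of length less than $D$. □

**Remark 9.** The model in [4] has at most one connection for each ordered pair of nodes. Theorems 7 and 8 hold under this restriction as well. Replace each node by a path of $C$ nodes, attach connection $c$ to the $c$-th copies of its end nodes, and replace each original link by $H$ links. The cost of each routing is multiplied by $H$ and then increased by at most $2nC^2$. For polynomially large $H$ this preserves exact hardness, and it preserves both gaps up to an arbitrarily small change in $\varepsilon$.

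**Remark 10.** Theorem 5 does not extend to general bidirected networks unless P = NP. Send $w$ connections from each terminal of a graph to a root, and use Lemma 6 with $M=C$. For each $i\le w$, the routes of the $i$-th connections contain a Steiner tree. An arc of load $\ell$ belongs to at most $\min\{\ell,w\}$ of these $w$ subgraphs. So the optimum is at least $w$ times the size of a minimum Steiner tree, and routing along such a tree attains this value. The Steiner problem is APX-hard [6], which gives a gap independent of $n_0=w$.

## 5 The shape of good routings

### 5.1 Routing first and dimensioning later

The usual sequential design routes on shortest paths and then chooses the capacities. It is observed in [4] that this can be suboptimal. On a ring, its worst-case ratio to the optimum tends to two as $n_0$ grows.

**Theorem 11.** *If $n_0\ge1$, every shortest-path routing costs at most $(2+4/n_0)\,\mathrm{OPT}$. For every value of $n_0\ge1$ there is an instance in which it costs at least $2\,\mathrm{OPT}$.*

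*Proof.* Let $Y$ be a shortest-path routing. For an arc $a$ on link $e$, let $a'$ be the arc of opposite direction on link $e+\lfloor n/2\rfloor$, counted modulo $n$. The map $a\mapsto a'$ is a bijection. A shortest route through $a$ has at most $\lfloor n/2\rfloor$ links, so it avoids the link of $a'$. The other route of that connection therefore uses $a'$. Thus

$$S_a(Y)\subseteq S_a(Y^*)\cup S_{a'}(Y^*).$$

By Proposition 3, $f$ is nondecreasing and subadditive, so $Q(S_a(Y))\le f(S_a(Y^*))+f(S_{a'}(Y^*))$. Summing over $a$ and using (7) gives the upper bound.

For the lower bound, fix $w\geq1$ and take an odd $n$ with $(n^2-1)/8\ge w$. Use one connection for each ordered pair of nodes, and apply Lemma 6 with $M=C$. Shortest paths cost $2nw$, while sending everything clockwise costs $nw$. □

### 5.2 All-to-all traffic with equal rates

Suppose now that there is one connection of rate $\rho$ for each ordered pair of distinct nodes. For $0\le k\le n-1$, the *threshold routing* $Y_k$ sends a connection clockwise exactly when its clockwise route has at most $k$ arcs. Its clockwise loads are $\binom{k+1}2$ and its counterclockwise loads are $\binom{n-k}2$.

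**Theorem 12.** *For all-to-all traffic with equal rates, $\min_k\mathrm{cost}(Y_k)\le\mathrm{OPT}+2m^*$. Moreover, if $\varphi$ is nondecreasing and concave, and $\varphi(\ell)\le Q(\ell)$ for $\ell=0,\dots,\binom n2$, then*

$$\mathrm{OPT}\ \ge\ n\min_{0\le k\le n-1}\Big[\varphi\Big(\tbinom{k+1}2\Big)+\varphi\Big(\tbinom{n-k}2\Big)\Big].\tag{9}$$

*Proof.* For nondecreasing concave $\varphi$, the function $F(Y):=\sum_a\varphi(|S_a(Y)|)$ is submodular by Proposition 4. Its minimizers are closed under union, so there is a largest one. Since $F$ is invariant under rotations, so is this minimizer.

It therefore consists of the connections whose clockwise distance lies in some set $\mathcal D\subseteq\{1,\dots,n-1\}$. Its loads are $\sum_{d\in\mathcal D}d$ and $\sum_{d\notin\mathcal D}(n-d)$. Among sets of size $k$, both sums are smallest for $\mathcal D=\{1,\dots,k\}$. Hence some $Y_k$ minimizes $F$.

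No load exceeds $\binom n2$, so (9) follows. For the first assertion, note that $f(S)$ is a nondecreasing concave function of $|S|$ by (6). Take this function as $\varphi$ in $F$, and use $Q\le f$ and (7). □

The next result identifies a range of ring sizes in which it pays to leave shortest paths, whatever the rate.

**Proposition 13.** *Consider all-to-all traffic with a fixed common rate $\rho$. Let $\alpha\to0$ and $n\to\infty$, and put $\nu:=n^2\log\rho/(8\log\alpha)$. The ratio of the shortest-path cost to $\mathrm{OPT}$ tends to one if $\nu\to0$ or $\nu\to\infty$. Its lower limit exceeds one if $\nu\to1$.*

*Proof.* Shortest paths minimize the total load and put load $n^2/8+O(n)$ on each arc. If $\nu\to0$, then eventually $Q(\ell)=\ell$ for all possible loads. If $\nu\to\infty$, the claim follows from

$$\rho\ell-1\le Q(\ell)\le\rho\ell+\sqrt{\ell\log(1/\alpha)/2}+1,$$

which holds by the median bound and Hoeffding's inequality.

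Suppose that $\nu\to1$. Let $\mathcal H(q):=q\log\frac q\rho+(1-q)\log\frac{1-q}{1-\rho}$. For $\ell$ connections, the number $B$ in the proof of Proposition 3 equals $\ell\max\{q\in[\rho,1]:\ell\,\mathcal H(q)\le\gamma\}$, and $|Q(\ell)-B|\le1$. Also $\gamma\sim\log(1/\alpha)$. Hence shortest paths cost $(2+o(1))n^3/8$.

Fix a small $\varepsilon>0$, and define $q_\varepsilon\in(\rho,1)$ by $\mathcal H(q_\varepsilon)=\mathcal H(1)/(1+\varepsilon)^2$. For $k\sim(1+\varepsilon)n/2$,

$$\frac{\mathrm{cost}(Y_k)}{n^3/8}\ \to\ (1+\varepsilon)^2q_\varepsilon+(1-\varepsilon)^2\ \le\ 2+2\varepsilon^2-(1-q_\varepsilon).$$

Since $\mathcal H(1)-\mathcal H(1-x)\sim x\log(1/x)$ as $x\to0$, the quantity $1-q_\varepsilon$ is of order $\varepsilon/\log(1/\varepsilon)$. The limit is therefore below $2$ for small $\varepsilon$. □

For $\rho=0.1$ and $\alpha=10^{-6}$, the value $\nu=1$ corresponds to $n\approx6.9$. This is close to the ring sizes tested in [4].

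### 5.3 A numerical example

We return to Figure 1 of [4], where $n=9$, $\rho=0.1$ and $\alpha=10^{-6}$. Here $Q(\ell)=\ell$ for $\ell\le5$. For each pair below, the single term $\mathbb P\{\mathrm{Bin}(\ell,0.1)=j\}$ exceeds $10^{-6}$, so $Q(\ell)\ge j$.

| $\ell$ | 7 | 9 | 11 | 14 | 18 | 21 | 25 | 29 | 33 |
|---|---|---|---|---|---|---|---|---|---|
| $j$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |

Since $Q$ is nondecreasing, the concave function

$$\varphi(\ell):=\min\Big\{\ell,\ 2+\frac\ell2,\ \frac{48+3\ell}{11},\ 5+\frac\ell4\Big\}$$

satisfies $\varphi(\ell)\le Q(\ell)$ for $\ell=0,\dots,36$. For $k=4,\dots,8$, the bracket in (9) equals $14$, $148/11$, $144/11$, $13$ and $14$. The remaining values of $k$ are symmetric to these. Hence $\mathrm{OPT}\ge9\cdot13=117$.

The routing $Y_7$ has loads $28$ and $1$, and $\mathbb P\{\mathrm{Bin}(28,0.1)>12\}\approx8.7\times10^{-7}$. It therefore costs $117$ and is optimal. This is the routing reported in [4].

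## 6 Conclusions

On a bidirected ring with independent ON-OFF traffic and $\alpha<1/2$, one minimum cut solves the chance-constrained routing and dimensioning problem to within two wavelengths per arc on average. Unless P = NP, the best polynomial-time ratio is $1+\Theta(1/n_0)$ for $n_0\ge1$.

Three questions remain open. The constant in front of $1/n_0$ lies between $1/2$ and $2$, and we do not know its value. Theorem 8 does not exclude an approximation scheme for equal rates. Finally, the rates in both reductions tend to zero as the instance grows, so the complexity for rates in a fixed interval such as $[0.1,0.3]$ is not settled here.
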